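# Graph Construction by b-Matching: Continuum Limit and a Comparison with Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based learning methods usually join each sample to its nearest neighbors, which produces graphs with unequal degrees. The $b$-matching construction instead selects the $b$-regular graph of least total length. It has been reported to improve clustering and semi-supervised learning, but it solves a global integer program, and its large-sample behavior has remained unknown. In this work, we determine this behavior for $n$ samples from a smooth density on a closed manifold of dimension $d\ge2$. We first show that, for $\log n\ll b\ll n$, every optimal $b$-matching agrees with an explicit variable-radius graph outside a thin shell. Its eigenvalues and eigenvectors converge to those of a weighted Laplacian, at the rate $(\log n/n)^{2/(d+4)}$ for a suitable $b$. We then prove two separations from the usual symmetrized and mutual nearest neighbor graphs. For nonuniform densities, their eigenvalue error is at least of order $n^{-1/(d+2)}$, which is polynomially larger. Under high-dimensional noise of unequal magnitude they can be inconsistent, while $b$-matching remains consistent.

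## 1. Introduction

Spectral clustering and graph-based semi-supervised learning begin by turning a data set into a graph. The most common choice joins each sample to its $b$ nearest neighbors. Since the neighbor relation is not symmetric, an edge is then kept either when one endpoint selects the other or when both do. Neither rule gives every node $b$ neighbors, and in high dimensions a few nodes may collect a large share of the edges [1].

The $b$-matching construction [2, 3] removes this imbalance. Among all undirected graphs in which every node has exactly $b$ neighbors, it selects one of minimum total length. Such a graph can be computed in polynomial time, and the experiments in [3] favor it over nearest neighbor graphs.

Two basic questions about this construction have, to our knowledge, remained open. Does its Laplacian converge as the sample grows? Is it provably more accurate than that of a nearest neighbor graph? The difficulty is that the presence of an edge is not determined by the samples near it. Adding one edge forces the removal of others, and this chain of changes may cross the whole data set.

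We answer both questions. We first prove that the global optimum follows a local rule, except for pairs whose distance is very close to an explicit threshold. This identifies the limiting operator and gives convergence rates for eigenvalues and eigenvectors. Next, we show that both standard symmetrizations of the nearest neighbor relation have a first-order bias that $b$-matching does not have. We also exhibit a noise model in which they fail and $b$-matching is consistent.

Section 2 reviews earlier work. Section 3 states the convergence results, Section 4 compares the constructions, and Section 5 concludes. Appendix A proves the theorems from a sequence of lemmas, whose proofs are in Appendix B.

## 2. Related Work

We begin with graphs defined by local rules. The influence of the rule on the limit is studied in [4, 5], and spectral error estimates through interpolation are developed in [6, 7]. For unweighted nearest neighbor graphs, the analysis in [8] gives the spectral rate $n^{-1/(d+4)}$ up to logarithms. Smoothly weighted variants have better pointwise rates [9]. For fixed-radius graphs, the study in [10] obtains $n^{-2/(d+4)}$, up to logarithms, for eigenvalues together with eigenvectors in the energy norm. It also proves a matching minimax bound for that loss over $C^2$ densities. Other losses and smoothness classes are treated in [11]. Our spectral argument follows [10] in measuring the residual of a continuum eigenfunction in a dual energy norm.

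Other methods obtain the weights by optimization, including the quadratic program in [12] and the regularized transport problem in [13]. Convergence is known for doubly stochastic scalings of Gaussian kernels [14, 15]. Such scalings cancel the additive effect of high-dimensional noise on squared distances [16], and we use this observation in Section 4.2. These methods solve convex problems with real weights. The $b$-matching problem has binary weights, and its natural linear relaxation is not exact.

We handle integrality through the description of the matching polytope by Edmonds and Johnson [17, 18]. The main new step is a maximum principle for the resulting dual variables, which tolerates the exceptions caused by parity constraints.

## 3. Theoretical Analysis of b-Matching Graphs

### 3.1 Overview of b-Matching

We identify a simple undirected graph on $n$ nodes with its adjacency matrix $W$. Let $1\le b<n$, with $nb$ even. Given symmetric costs $c_{ij}$, a *$b$-matching graph* is any minimizer of

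$$
\sum_{i<j}c_{ij}W_{ij}\qquad\text{subject to}\qquad W_{ij}=W_{ji}\in\{0,1\},\quad W_{ii}=0,\quad \sum_jW_{ij}=b. \tag{1}
$$

Replacing $c_{ij}$ by $c_{ij}+a_i+a_j$ adds the constant $b\sum_i a_i$ to the objective. The minimizers are therefore unaffected by such offsets.

### 3.2 Notation and Setting

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. The samples $x_1,\dots,x_n$ are drawn independently from a measure $\mu$ with a smooth positive density $p$ on $\mathcal M$. Let $\omega$ be the volume of the unit ball in $\mathbb R^d$, and put

$$
h=\Big(\frac{b}{n\omega}\Big)^{1/d},\qquad \rho=p^{-1/d}.
$$

A ball of radius $h\rho(x)$ around $x$ then contains about $b$ samples.

We fix an exponent $s\ge1$ and allow all symmetric costs of the form

$$
c_{ij}=|x_i-x_j|^s+a_i+a_j+e_{ij},\qquad |e_{ij}|\le\zeta h^s. \tag{2}
$$

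Here $\zeta\ge0$ is a parameter. The offsets $a_i$ and the errors $e_{ij}$ may depend on the sample in any way. Exact distances and squared distances correspond to $\zeta=0$ and $s=1,2$. Our bounds are expressed through

$$
\delta=h^2+\sqrt{\frac{\log n}{b}}+\zeta .
$$

We compare the solution of (1) with a reference graph $H$. Let

$$
t(x,y)=\frac{|x-y|^s}{h^s}-\frac{\rho(x)^s+\rho(y)^s}{2},\qquad t_{ij}=t(x_i,x_j),
$$

and join distinct nodes $i,j$ in $H$ when $t_{ij}\le0$. A graph $W$ is **$\eta$-close to $H$** if $W_{ij}\ne H_{ij}$ implies $|t_{ij}|\le\eta$.

For vectors we use $\langle f,g\rangle=n^{-1}\sum_i f_ig_i$ and the associated norm $\|\cdot\|$. Functions on $\mathcal M$ are identified with their sampled values. The scaled Laplacian, its energy, and the energy norm are

$$
(L_Wg)_i=\frac{2(d+2)}{bh^2}\sum_jW_{ij}(g_i-g_j),\qquad 
\mathcal E_W(f,g)=\langle f,L_Wg\rangle,\qquad 
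\|g\|_W^2=\|g\|^2+\mathcal E_W(g,g). \tag{3}
$$

Let $\hat\lambda_1\le\hat\lambda_2\le\cdots$ be the eigenvalues of $L_W$. Let $0=\lambda_1<\lambda_2\le\cdots$ be those of

$$
\mathcal Lf=-\frac1p\operatorname{div}\big(p^{1-2/d}\nabla f\big),
$$

whose eigenfunctions we normalize in $L^2(\mu)$.

The positive constants $c,C,\delta_0$ depend only on $\mathcal M,p,s$, and on the eigenvalue index or test function when one has been fixed. "With high probability" means with probability at least $1-Cn^{-3}$.

### 3.3 Convergence Bounds for b-Matching Graphs

Our main result describes the edges of the optimal graph.

**Theorem 1.** *If $\delta\le\delta_0$, then with high probability every $b$-matching graph, for every cost of the form (2), is $C\delta$-close to $H$.*

The next result gives the consequence for the spectrum.

**Theorem 2.** *Fix an index $q$. If $\delta\le\delta_0$, then with high probability every such graph satisfies*

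$$
|\hat\lambda_q-\lambda_q|+\|f-\Pi f\|_W\le C\delta
$$

*for every normalized eigenfunction $f$ with eigenvalue $\lambda_q$. Here $\Pi$ is the orthogonal projection onto the eigenvectors of $L_W$ with indices in $\{k:\lambda_k=\lambda_q\}$.*

In the proof, we first attach a dual potential to each node. We then show that these potentials are uniformly close to $h^s\rho(x_i)^s/2$. Finally, we analyze the spectrum of an arbitrary graph that is close to $H$.

Theorem 1 applies to the integer optimum and holds for all pairs of nodes at once. In particular, the degree constraints never force a long edge or isolate a small group of nodes. The limit does not depend on the exponent $s$.

For exact distances, Theorem 2 gives consistency throughout the range $\log n\ll b\ll n$. The choice $b\asymp n^{4/(d+4)}(\log n)^{d/(d+4)}$ gives

$$
\delta\asymp\Big(\frac{\log n}{n}\Big)^{2/(d+4)}. \tag{4}
$$

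The exponent is twice the one proved for nearest neighbor graphs in [8], and equals the one proved for fixed-radius graphs in [10]. Since $\hat\lambda_q\le Ch^{-2}\le Cn$ always holds, the eigenvalue bound is also valid in expectation.

## 4. Comparison with Nearest Neighbor Graphs

Let $P_{ij}=1$ if sample $j$ is among the $b$ nearest neighbors of sample $i$, and $P_{ij}=0$ otherwise. Ties are broken by index. The symmetrized and the mutual nearest neighbor graphs are

$$
W^\cup_{ij}=\max(P_{ij},P_{ji}),\qquad W^\cap_{ij}=\min(P_{ij},P_{ji}).
$$

We denote the eigenvalues of their Laplacians (3) by $\hat\lambda^\cup_q$ and $\hat\lambda^\cap_q$.

### 4.1 Exact Distances

Both graphs have the same limit $\mathcal L$ as $b$-matching, but they approach it more slowly.

**Theorem 3.** *Suppose that $p$ is not constant and that $\lambda_q>0$ is simple. If $h+(\log n)/\sqrt b\le\delta_0$, then*

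$$
\mathbb E\hat\lambda_q^\cup-\lambda_q\ \ge\ c\,(h+b^{-1/2}),\qquad 
\lambda_q-\mathbb E\hat\lambda_q^\cap\ \ge\ c\,(h+b^{-1/2}).
$$

*With high probability, both absolute errors are at most $C\big(h+\sqrt{\log n/b}\big)$.*

We have $h+b^{-1/2}\ge cn^{-1/(d+2)}$ for every $b$. Hence, over the range $C\log^2n\le b\le cn$, the best error of these graphs is $n^{-1/(d+2)}$ up to logarithms. Since $2/(d+4)>1/(d+2)$, the rate (4) is polynomially faster in every dimension.

The reason is that $W^\cup$ and $W^\cap$ use the larger or the smaller of two neighborhood radii, so the difference between the radii enters with a fixed sign. The degree constraints in (1) lead to an average of the radii, in which this difference cancels. Theorem 3 concerns the two standard unweighted graphs with the scaling (3). It does not cover reweighted or recalibrated variants.

### 4.2 High-Dimensional Noise

Regard $\mathbb R^D$ as a subspace of $\mathbb R^{D'}$, and suppose that we observe

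$$
y_i=x_i+\sigma_i\xi_i/\sqrt{D'} .
$$

The $\xi_i$ are independent standard Gaussian vectors, independent of the $x_i$. The levels $\sigma_i\in[0,\sigma]$ are unknown, and $\sigma$ is fixed. All graphs are now built from the costs $c_{ij}=|y_i-y_j|^2$.

**Corollary 1.** *Let $n\to\infty$ with $h\to0$, $b/\log n\to\infty$ and $h^4D'/\log n\to\infty$. For any noise levels and any fixed $q$, the $b$-matching eigenvalue $\hat\lambda_q$ converges to $\lambda_q$ in probability. If $\sigma>\operatorname{diam}\mathcal M$, there are noise levels for which, with probability tending to one, $\hat\lambda_2^\cap=0$ and $\hat\lambda_2^\cup\ge ch^{-2}$.*

*Proof.* The costs have the form (2) with $s=2$, $a_i=\sigma_i^2|\xi_i|^2/D'$ and

$$
e_{ij}=\frac{2(x_i-x_j)\cdot(\sigma_i\xi_i-\sigma_j\xi_j)}{\sqrt{D'}}-\frac{2\sigma_i\sigma_j\,\xi_i\cdot\xi_j}{D'}.
$$

Gaussian and Bernstein tail bounds give $\max|e_{ij}|\le C(\sigma+\sigma^2)\sqrt{\log n/D'}=o(h^2)$ with high probability. Theorem 2 gives the first claim.

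For the second claim, take $\sigma_i=0$ for $i\le b+1$ and $\sigma_i=\sigma$ otherwise. With probability tending to one, the noisy nodes satisfy $a_i=\sigma^2+o(1)$ uniformly. Every node then selects its neighbors among the first $b+1$ nodes, so the noisy nodes are isolated in $W^\cap$. In $W^\cup$, any two nodes have at least $b-1$ common neighbors. Averaging over these neighbors gives

$$
\sum_{i,j}(g_i-g_j)^2\le\frac{4n}{b-1}\sum_{i,k}W^\cup_{ik}(g_i-g_k)^2 ,
$$

and therefore $\hat\lambda_2^\cup\ge ch^{-2}$. ∎

## 5. Conclusion

We have determined the large-sample limit of $b$-matching graphs on closed manifolds. The integer optimum follows a local threshold rule up to a vanishing error, and its eigenpairs converge at the rate (4). It is provably more accurate than the two standard nearest neighbor graphs for nonuniform data, and it tolerates noise under which they fail. We have not shown that (4) is sharp for eigenvalues alone. This question and the extension to manifolds with boundary remain open.

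## Appendix A. Proofs of Theorems 1–3

Section A.1 collects the properties of the sample that we need. Sections A.2 and A.3 prove Theorem 1 by a deterministic argument. Sections A.4 and A.5 prove Theorems 2 and 3.

We write $\ell_{ij}=|x_i-x_j|/h$. Balls $B(z,r)$ are Euclidean and centered on $\mathcal M$. Euclidean and geodesic distances on $\mathcal M$ are comparable, and their ratio tends to one at short range. The constant $\delta_0$ is always chosen last. Making it small makes $h$ small and $b$ large.

### A.1 Counting samples in thin shells

We say that $z$ is **linked to** $x$ if $h\rho(x)/4\le|x-z|\le h\rho(x)$.

**Lemma 1.** *There is $w>0$ such that the following hold for small $h$, uniformly in $x\in\mathcal M$ and in intervals $I,J\subset[-2w,2w]$.*

*(a) We have $n\mu\{y:t(x,y)\le0\}=b(1+O(h^2))$. For each smooth $f$,*

$$
\frac{2(d+2)n}{bh^2}\int_{t(x,y)\le0}(f(x)-f(y))\,d\mu(y)=\mathcal Lf(x)+O(h^2).
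$$

*(b) We have $c|I|b\le n\mu\{y:t(x,y)\in I\}\le C|I|b$.*

*(c) If $z$ is linked to $x$, then $n\mu\{y:t(x,y)\in I,\ t(z,y)\in J\}\ge c|I||J|b$.*

The next lemma transfers these estimates to the sampled shells $S_i(I)=\{j\ne i:t_{ij}\in I\}$.

**Lemma 2.** *There is a constant $A\ge1$ with the following property. If $h^2+\sqrt{\log n/b}\le\delta\le\delta_0$, then with high probability, for all nodes and all intervals $I,J\subset[-w,w]$ of length at least $A\delta$:*

*(a) The degree of $i$ in $H$ differs from $b$ by at most $A\delta b$.*

*(b) We have $c|I|b\le|S_i(I)|\le C|I|b$.*

*(c) If $k$ is linked to $i$, then $|S_i(I)\cap S_k(J)|\ge\max(3,\,c|I||J|b)$.*

*(d) For $\delta^{1/d}\le r\le1/h$, every ball of radius $rh$ contains between $cr^db$ and $Cr^db$ nodes.*

*(e) If $\ell_{ij}\le\frac98\rho(x_i)$, at least $cb$ nodes are linked to both $i$ and $j$.*

In Sections A.2 and A.3 we work on this event. We fix a minimizer $W$ of (1) and assume, without loss of generality, that all offsets $a_i$ vanish.

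### A.2 Node potentials for the integer problem

**Lemma 3.** *There are numbers $u_1,\dots,u_n$ such that the margins*

$$
m_{ij}=(1-2W_{ij})\,(c_{ij}-u_i-u_j)/h^s
$$

*have a nonnegative sum along every cycle of the complete graph.*

Call a pair **violated** if its margin is negative. Lemma 3 implies that the violated pairs form a forest. Put $v_i=u_i/h^s-\rho(x_i)^s/2$. Then

$$
m_{ij}=(1-2W_{ij})(t_{ij}+\varepsilon_{ij}-v_i-v_j),\qquad|\varepsilon_{ij}|\le\delta. \tag{5}
$$

In particular, every pair that is not violated satisfies

$$
W_{ij}=1\ \Rightarrow\ t_{ij}\le v_i+v_j+\delta,\qquad 
W_{ij}=0\ \Rightarrow\ t_{ij}\ge v_i+v_j-\delta. \tag{6}
$$

To use the forest property locally, we need some control of long edges.

**Lemma 4.** *There are constants $K,Q$ such that every node has at most $Q$ edges with $\ell_{ij}>K$.*

We enlarge $K$ so that $K\ge2\max\rho$, and so that $t_{ij}\le w$ implies $\ell_{ij}\le K$. A pair is **short** if $\ell_{ij}\le K$. A node is **bad** if it belongs to more than $\delta b$ short violated pairs, and **good** otherwise.

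The short violated pairs that meet $B(z,Kh)$ form a forest on the nodes of $B(z,2Kh)$. There are therefore at most $Cb$ of them. Since $\delta^2b\ge1$, we obtain

$$
\#\{\text{bad nodes in }B(z,Kh)\}\le C/\delta\le C\delta b. \tag{7}
$$

In particular, good nodes exist.

### A.3 Bounding the potentials and locating the edges

**Lemma 5.** *Every good node satisfies $|v_i|\le C\delta$.*

This is the maximum principle. A node whose potential is nearly extreme can have degree $b$ only if most nodes in a thin shell around it have nearly extreme potentials of the opposite sign. Repeating this once spreads the original sign over most of an annulus. Two overlapping annuli with opposite signs then force the extreme value to be small.

**Lemma 6.** *Every bad node also satisfies $|v_i|\le C\delta$.*

**Proof of Theorem 1.** Fix distinct nodes $i,j$. Following a shortest geodesic and using Lemma 2(d), we join them by a sequence of at most $C(1+\ell_{ij})$ nodes with consecutive distances at most $h\min\rho$. By Lemma 2(e), we can insert between consecutive nodes a node linked to both. By Lemma 2(c), we can then insert between any two consecutive nodes $k,k'$ of the new sequence a node of $S_k([0,A\delta])\cap S_{k'}([0,A\delta])$ other than $i$ and $j$.

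The resulting walk does not use the pair $ij$. By (5) and Lemmas 5 and 6, each of its steps has a margin of absolute value at most $C\delta$. Extract a path from the walk and close it with $ij$. Lemma 3 gives

$$
m_{ij}\ge-C\delta(1+\ell_{ij}).
$$

If $W_{ij}\ne H_{ij}$, then (5) also gives $m_{ij}\le-|t_{ij}|+C\delta$. Since $s\ge1$, we have $\ell_{ij}\le1+\ell_{ij}^s\le C+|t_{ij}|$. Thus $|t_{ij}|\le C\delta(1+|t_{ij}|)$, which proves the theorem when $\delta_0$ is small. ∎

### A.4 Spectra of graphs close to the reference graph

In this section, $\eta$ is any number with $h^2+\sqrt{\log n/b}\le\eta\le\delta_0$.

**Lemma 7.** *Fix a smooth function $f$. With high probability, every graph $W$ that is $\eta$-close to $H$ and every $g\in\mathbb R^n$ satisfy*

$$
|\mathcal E_W(f,g)-\langle\mathcal Lf,g\rangle|\le C\eta\|g\|_W. \tag{8}
$$

*Moreover, there is a function $\tilde g\in H^1(\mathcal M)$ such that*

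$$
\|\tilde g\|_{H^1}\le C_0\|g\|_W,\qquad 
\|g\|\le C_0\|\tilde g\|_{L^2(\mu)}+C_0h\|g\|_W,\qquad 
\Big|\langle f,g\rangle-\int f\tilde g\,d\mu\Big|\le C(\eta+h)\|g\|_W. \tag{9}
$$

*Neither $\tilde g$ nor $C_0$ depends on $f$.*

The bound (8) says that sampled eigenfunctions are approximate eigenvectors. The bounds (9) exclude additional small eigenvalues. Together they give the following result.

**Lemma 8.** *Fix $q$. With high probability, every graph $W$ that is $\eta$-close to $H$ satisfies the conclusion of Theorem 2 with $\eta$ in place of $\delta$. If $\lambda_q$ is simple, with normalized eigenfunction $f$, then also*

$$
\hat\lambda_q-\lambda_q=\mathcal E_W(f,f)-\lambda_q\|f\|^2+O(\eta^2). \tag{10}
$$

**Proof of Theorem 2.** Combine Theorem 1 with Lemma 8 for $\eta=C\delta$. ∎

### A.5 The bias of nearest neighbor graphs

Under the assumptions of Theorem 3, let $f$ be the normalized eigenfunction of $\lambda_q$, and define

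$$
\mathcal S=\frac{d+2}{nbh^2}\sum_{i,j}P_{ij}(f_i-f_j)^2,\qquad 
\mathcal T=\frac{d+2}{nbh^2}\sum_{i,j}P_{ij}(1-P_{ji})(f_i-f_j)^2 .
$$

Then $\mathcal E_{W^\cup}(f,f)=\mathcal S+\mathcal T$ and $\mathcal E_{W^\cap}(f,f)=\mathcal S-\mathcal T$.

**Lemma 9.** *With high probability, $W^\cup$ and $W^\cap$ are $C(h+\sqrt{\log n/b})$-close to $H$. Furthermore,*

$$
\mathbb E\,\mathcal S=\lambda_q+O(h^2+1/b),\qquad \mathbb E\,\mathcal T\ge c(h+b^{-1/2}).
$$

**Proof of Theorem 3.** The upper bound follows from Lemmas 8 and 9. For the lower bounds, we take expectations in (10). The eigenvalues and energies involved are always at most $Cn/(bh^2)\le Cn^2$, so the exceptional event contributes $O(1/n)$. Since $\mathbb E\|f\|^2=1$, both $\mathbb E\hat\lambda_q^\cup-\lambda_q$ and $\lambda_q-\mathbb E\hat\lambda_q^\cap$ equal

$$
\mathbb E\,\mathcal T+O(h^2+\log n/b).
$$

The remainder is at most $C\delta_0(h+b^{-1/2})$ in absolute value, and the result follows. ∎

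## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 1

Only points with $|x-y|\le Ch$ are relevant. Write $y=\exp_x(hr\theta)$, where $\theta$ is a unit tangent vector. We have $|\exp_x(\tau\theta)-x|=|\tau|R(\theta,\tau)$, where $R$ is smooth, $R=1+O(\tau^2)$, and $R(-\theta,-\tau)=R(\theta,\tau)$. Hence

$$
t(x,y)=r^sR(\theta,hr)^s-\tfrac12\big(\rho(x)^s+\rho(\exp_x(hr\theta))^s\big).
$$

For $r>0$, this expression is smooth in $h$ near zero and is invariant under $(\theta,h)\mapsto(-\theta,-h)$. At $h=0$ it equals $r^s-\rho(x)^s$. By the implicit function theorem, for small levels $\alpha$ the set $\{t\le\alpha\}$ has the form $\{r\le r_*(\theta,h,\alpha)\}$, with $r_*$ smooth and $c\le\partial_\alpha r_*\le C$. Since $nh^d=b/\omega$, this proves (b). At level zero,

$$
r_*=\rho+\tfrac h2\,\rho\,\nabla\rho\cdot\theta+O(h^2).
$$

Let $J_x(\xi)=1+O(|\xi|^2)$ be the volume density in normal coordinates. For smooth $F$,

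$$
\frac nb\int_{t\le0}F\,d\mu=\frac1\omega\int_{S^{d-1}}\int_0^{r_*}(Fp)(\exp_x(hr\theta))\,J_x(hr\theta)\,r^{d-1}\,dr\,d\theta .
$$

The right side is a smooth even function of $h$. For $F=1$, its value at zero is $p\rho^d=1$. For $F(y)=f(x)-f(y)$, it equals

$$
-h^2\Big[\frac{\rho^{d+2}}{d+2}\Big(\nabla p\cdot\nabla f+\frac p2\Delta f\Big)+\frac p2\rho^{d+1}\nabla\rho\cdot\nabla f\Big]+O(h^4).
$$

Multiplication by $2(d+2)/h^2$ gives $-p^{-1}\operatorname{div}(p^2\rho^{d+2}\nabla f)+O(h^2)$. Since $p^2\rho^{d+2}=p^{1-2/d}$, this proves (a).

For (c), write $y=\exp_x(h\xi)$ and $z=\exp_x(h\xi')$. As $h\to0$, the map $\xi\mapsto(t(x,y),t(z,y))$ approaches

$$
\xi\mapsto\big(|\xi|^s-\rho(x)^s,\ |\xi-\xi'|^s-\rho(x)^s\big)
$$

in $C^2$ on compact sets away from $0$ and $\xi'$. For small $h$ we have $\rho(x)/5\le|\xi'|\le3\rho(x)/2$. Since $d\ge2$, the limiting map has a zero, and the angle between its two gradients there is bounded away from $0$ and $\pi$.

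Complete the map with $d-2$ linear coordinates orthogonal to these gradients. By the inverse function theorem, the completed map is bi-Lipschitz near this zero, and its image contains $[-2w,2w]^d$ if $w$ and $h$ are small. The preimage of $I\times J\times[-2w,2w]^{d-2}$ has volume at least $c|I||J|$, which proves (c). All constants are uniform by compactness. ∎

### B.2 Proof of Lemma 2

Conditionally on $x_i$, or on $x_i$ and $x_k$, the counts in (a)–(c) are binomial, and Lemma 1 estimates their means. Bernstein's inequality gives (a).

For (b) and (c), it suffices to consider intervals with endpoints in $(A\delta/4)\mathbb Z$. Indeed, any interval of length at least $A\delta$ lies between two such intervals of comparable length. This leaves polynomially many counts, each with mean at least $cA^2\delta^2b\ge cA^2\log n$. The multiplicative Chernoff bound and a union bound apply when $A$ is large.

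For (d), it suffices to consider dyadic $r$ and centers in an $rh/4$-net. There are again polynomially many counts. Their means are of order $r^db\ge\delta b\ge(\log n)/\delta_0$, so the same argument applies.

For (e), write $x_j=\exp_{x_i}(h\xi')$ and $\rho=\rho(x_i)$. For small $h$ we have $|\xi'|\le5\rho/4$. Since $d\ge2$, there is $\xi$ with $|\xi|=|\xi-\xi'|=5\rho/8$. All nodes in $B(\exp_{x_i}(h\xi),h\rho/8)$ are linked to both $i$ and $j$, and (d) applies. ∎

### B.3 Proof of Lemma 3

For a node set $U$, let $\partial U$ be the set of pairs with exactly one endpoint in $U$. Let $\mathcal P$ consist of the vectors $X$, indexed by pairs and with entries in $[0,1]$, such that

$$
\sum_{e\in\partial U\setminus F}X_e+\sum_{e\in F}(1-X_e)\ge1\qquad\text{whenever }F\subset\partial U\text{ and }b|U|+|F|\text{ is odd}.
$$

The theorem of Edmonds and Johnson [17, 18] states that the convex hull of the $b$-regular simple graphs is the intersection of $\mathcal P$ with the equations $\sum_jX_{ij}=b$. By linear programming duality, there are multipliers $u_i$ for these equations such that $W$ minimizes $\sum_{i<j}(c_{ij}-u_i-u_j)X_{ij}$ over $\mathcal P$.

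Every graph whose degrees all have the parity of $b$ belongs to $\mathcal P$. Indeed, it could violate the displayed inequality only if its edges in $\partial U$ were exactly $F$, whereas their number has the parity of $b|U|$.

Now switch edges and non-edges of $W$ along any cycle. This preserves the parity of each degree, so the new graph lies in $\mathcal P$. The objective changes by $h^s$ times the sum of the margins on the cycle. That sum is therefore nonnegative. ∎

### B.4 Proof of Lemma 4

We measure costs in units of $h^s$, so that the cost of $ij$ differs from $\ell_{ij}^s$ by at most one. Let $N[i]$ consist of $i$ and its neighbors in $W$.

Partition the unit sphere of $\mathbb R^D$ into $Q$ classes of diameter at most $1/2$. Assign each ordered pair $(i,i')$ to the class of the direction of $x_{i'}-x_i$. If $(i,i')$ and $(j,j')$ have the same class and $\ell_{ii'}\ge\ell_{jj'}$, the triangle inequality gives

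$$
\ell_{i'j'}\le\ell_{ii'}-\tfrac12\ell_{jj'}+\ell_{ij}. \tag{11}
$$

*Step 1: short edges are plentiful.* Choose $R\ge1$ so that every ball $B=B(z,Rh)$ contains at least $(4Q+18)b$ nodes. Consider the ordered edges $(i,i')$ with $x_i\in B$ and $\ell_{ii'}>8R$. We claim that each class contains at most $4b^2$ of them.

Otherwise, fix one such edge $(i,i')$ in a class containing more. At most $2b(b+1)\le4b^2$ ordered edges $(j,j')$ have $j\in N[i]$ or $j'\in N[i']$. Hence the class contains one with neither property. The four nodes are distinct, because $i'$ and $j'$ lie outside $B$.

By symmetry, assume $\ell_{ii'}\ge\ell_{jj'}$. Replace $ii',jj'$ by $ij,i'j'$, which preserves all degrees. By (11), $\ell_{i'j'}\le\ell_{ii'}$. The cost therefore changes by at most $(2R)^s-(8R)^s+4<0$, a contradiction.

It follows that at least $9b^2$ edges lie in $B(z,9Rh)$. In particular, for any set of at most $8b$ nodes, this ball contains an edge disjoint from that set.

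*Step 2: two long edges cannot share a class.* Set $K=40R$. Suppose that the edges $(i,j)$ and $(i,k)$ have the same class and $\ell_{ij}\ge\ell_{ik}>K$. By Step 1, there are disjoint edges $i_1i_2$ in $B(x_i,9Rh)$ and $k_1k_2$ in $B(x_k,9Rh)$, both avoiding $N[i]\cup N[j]\cup N[k]$.

Delete $ij,\ ik,\ i_1i_2,\ k_1k_2$, and add $ii_1,\ ii_2,\ kk_1,\ jk_2$. The graph remains simple and $b$-regular. By (11),

$$
\ell_{jk_2}\le\ell_{ij}-K/2+9R\le\ell_{ij}.
$$

The cost thus changes by at most $3(9R)^s-K^s+8<0$, a contradiction. Each node has at most one long edge per class. ∎

### B.5 Proof of Lemma 5

For a good node $i$, let $Z_i$ consist of the nodes $j$ for which one of the following holds:

- $ij$ is an edge of $W$ that is not short;
- $ij$ is short and violated;
- $ij$ is short and $j$ is bad.

By Lemma 4 and (7), $|Z_i|\le C\delta b$. Put

$$
Y_i=Z_i\cup\{j:W_{ij}\ne H_{ij}\}.
$$

Let $V$ be the maximum of $|v_i|$ over good nodes. For $\sigma\in\{+1,-1\}$, call a good node **$(\sigma,\alpha)$-extreme** if $\sigma v_i\ge V-\alpha$. All shell widths below are constant multiples of $\delta$, so the shells lie in $[-w,w]$ once $\delta_0$ is small.

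*Step 1. If $i$ is $(\sigma,\alpha)$-extreme and $\alpha\ge A\delta$, then $|Y_i|\le C_1\alpha b$.*

Call $j$ *lost* if $H_{ij}=1$ and $W_{ij}=0$, and *gained* if $H_{ij}=0$ and $W_{ij}=1$. By Lemma 2(a), the numbers of lost and gained nodes differ by at most $A\delta b$. It suffices to bound either number.

If $\sigma=+1$, then $v_i+v_j\ge-\alpha$ for all good $j$. By (6), every lost node outside $Z_i$ lies in $S_i([-2\alpha,0])$. If $\sigma=-1$, then $v_i+v_j\le\alpha$ for all good $j$, and every gained node outside $Z_i$ lies in $S_i([0,2\alpha])$. Lemma 2(b) gives the claim.

*Step 2. If $i$ is $(\sigma,\alpha)$-extreme, $j\notin Y_i$ and $0<\sigma t_{ij}\le\beta\le w$, then $j$ is $(-\sigma,\alpha+\beta+\delta)$-extreme.*

The pair $ij$ is short. Hence $j$ is good, the pair is not violated, and $W_{ij}=H_{ij}$. For either sign, (6) gives $\sigma(v_i+v_j)\le\beta+\delta$. Therefore $-\sigma v_j\ge V-\alpha-\beta-\delta$.

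*Step 3. If $i$ is $(\sigma,\alpha)$-extreme, $\alpha\ge A\delta$ and $\Lambda\ge1$, then all but $C_2b/\Lambda$ of the nodes linked to $i$ are $(\sigma,5\Lambda^2\alpha)$-extreme. Here $C_2$ does not depend on $\alpha$ or $\Lambda$.*

Consider the two-step walks $(i,j,k)$ with

$$
0<\sigma t_{ij}\le\Lambda\alpha,\qquad 0<-\sigma t_{jk}\le\Lambda^2\alpha .
$$

If $j\notin Y_i$, Step 2 shows that $j$ is $(-\sigma,3\Lambda\alpha)$-extreme. If in addition $k\notin Y_j$, it shows that $k$ is $(\sigma,5\Lambda^2\alpha)$-extreme. By Step 1 and Lemma 2(b), the number of walks failing one of these two conditions is at most

$$
(C_1\alpha b)(C\Lambda^2\alpha b)+(C\Lambda\alpha b)(3C_1\Lambda\alpha b)\le C\Lambda^2\alpha^2b^2 .
$$

By Lemma 2(c), each node linked to $i$ is the endpoint of at least $c\Lambda^3\alpha^2b$ walks. If that node is not $(\sigma,5\Lambda^2\alpha)$-extreme, all of these walks fail. Dividing the two bounds proves the claim.

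*Step 4. Conclusion.* Choose a good node $i$ and a sign $\sigma$ with $\sigma v_i=V$. Step 1 gives $|Y_i|\le C_1A\delta b$. Take $\beta=A'\delta$ with a sufficiently large constant $A'\ge A$. By Lemma 2(b), there is $j\notin Y_i$ with $0<\sigma t_{ij}\le\beta$.

With $\alpha=3\beta$, the node $i$ is $(\sigma,\alpha)$-extreme and the node $j$ is $(-\sigma,\alpha)$-extreme. Also $\ell_{ij}\le\frac98\rho(x_i)$ for small $\delta_0$, so at least $cb$ nodes are linked to both. Fix $\Lambda\ge1$ with $2C_2/\Lambda<c$. By Step 3, one of these nodes, say $k$, satisfies both

$$
v_k\ge V-5\Lambda^2\alpha\qquad\text{and}\qquad -v_k\ge V-5\Lambda^2\alpha .
$$

Adding the inequalities gives $V\le5\Lambda^2\alpha=C\delta$. ∎

### B.6 Proof of Lemma 6

We first show that two good nodes $j,k$ with $\ell_{jk}\le\min\rho$ are joined by a path of at most four steps, through good nodes, whose margins are at most $C_3\delta$ in absolute value.

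Let $I=[0,\Lambda\delta]$ with $\Lambda\ge A$. By (7) and Lemma 2(b), there are at most $C\Lambda\delta^2b^2$ pairs $(j',y)$ with $j'$ bad, $j'\in S_j(I)$ and $y\in S_{j'}(I)$. For each node $y$ linked to $j$, the set $S_j(I)\cap S_y(I)$ has at least $c\Lambda^2\delta^2b$ elements. It therefore contains a good node for all but $Cb/\Lambda$ such $y$. The same holds with $k$ in place of $j$.

Fix $\Lambda$ large. By Lemma 2(e) and (7), some good node $y$ works for both $j$ and $k$. This gives a four-step walk through good nodes, from which we extract a path. Lemma 5 and (5) bound its margins.

Now let $i$ be bad, and suppose that $|v_i|\ge2\beta$, where $\beta=\Lambda'\delta$ and $\Lambda'$ is a large constant. Since $i$ has degree $b$, Lemma 2(a,b) gives the following.

- If $v_i\ge2\beta$, at least $c\beta b-A\delta b$ non-neighbors $j$ of $i$ satisfy $t_{ij}\le\beta$.
- If $v_i\le-2\beta$, at least $c\beta b-A\delta b$ neighbors $j$ of $i$ satisfy $t_{ij}>-\beta$.

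Discard the at most $Q$ nodes for which $ij$ is not short, and then the at most $C\delta b$ bad nodes. For large $\Lambda'$, at least $\delta b\ge1/\delta_0$ good nodes remain in $B(x_i,Kh)$. By (5) and Lemma 5, each satisfies $m_{ij}\le-\beta+C\delta$.

For small $\delta_0$, two of these nodes $j,k$ have $\ell_{jk}\le\min\rho$. The path constructed above avoids $i$, since $i$ is bad. Together with $ki$ and $ij$, it forms a cycle of total margin at most $-2\beta+C\delta+4C_3\delta$. This is negative for large $\Lambda'$, contrary to Lemma 3. ∎

### B.7 Proof of Lemma 7

We use Lemma 2 with $\delta=\eta$. All edges of $W$ and $H$ have length at most $Kh$, and the two graphs differ in at most $C\eta b$ pairs at each node.

*Step 1: coarse functions.* Put $\kappa=\min\rho/20$. Choose a maximal $\kappa h$-separated set $\{z_\nu\}$ for the geodesic distance, with Voronoi cells $\Omega_\nu$. There are at most $Ch^{-d}$ cells. Each has volume of order $h^d$ and contains between $cb$ and $Cb$ nodes. Write $\nu\sim\nu'$ if the centers are within geodesic distance $4\kappa h$. Any two nodes in the same cell or in neighboring cells are adjacent in $W$.

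For a function $\psi$ with constant value $\psi_\nu$ on each cell, define

$$
\mathcal N(\psi)^2=h^d\sum_\nu\psi_\nu^2+h^{d-2}\sum_{\nu\sim\nu'}(\psi_\nu-\psi_{\nu'})^2 .
$$

For $x\in\Omega_\nu$, let $\Gamma(x)=|\psi_\nu|+h^{-1}\max_{\nu'}|\psi_\nu-\psi_{\nu'}|$, where the maximum is over cells within distance $Kh$ of $\Omega_\nu$. Such cells are joined to $\Omega_\nu$ by chains of boundedly many neighboring cells. Hence

$$
\|\Gamma\|_{L^2(\mu)}\le C\mathcal N(\psi),\qquad \sup\Gamma\le Ch^{-d/2}\mathcal N(\psi). \tag{12}
$$

Given $g$, let $\psi_\nu$ be its average over the nodes of $\Omega_\nu$. Jensen's inequality, applied within cells and between neighboring cells, gives

$$
\|g-\psi\|\le Ch\|g\|_W,\qquad \mathcal N(\psi)\le C\|g\|_W. \tag{13}
$$

*Step 2: a uniform estimate for coarse functions.* Consider the linear functionals

$$
F_1(\psi)=\mathcal E_H(f,\psi)-\langle\mathcal Lf,\psi\rangle,\qquad 
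F_2(\psi)=\langle f,\psi\rangle-\int f\psi\,d\mu .
$$

We claim that, with high probability, both are bounded by $C\eta\,\mathcal N(\psi)$ for all coarse $\psi$. Their expectations satisfy this bound by Lemma 1(a).

For fixed $\psi$, we have $\mathcal E_H(f,\psi)=n^{-2}\sum_{i\ne j}G(x_i,x_j)$ for a symmetric kernel with

$$
|G(x,y)|\le Ch^{-d}\,\Gamma(x)\,\mathbf 1\{|x-y|\le Kh\}.
$$

Terms with disjoint indices are independent. The variance is therefore at most

$$
\frac Cn\int\Big(\int|G|\,d\mu\Big)^2d\mu+\frac C{n^2}\iint G^2\,d\mu\,d\mu\ \le\ \frac Cn\,\mathcal N(\psi)^2 .
$$

The sample averages in $F_1$ and $F_2$ obey the same variance bound. Let $F$ be either functional minus its expectation, and let $\|F\|_*$ be its norm dual to $\mathcal N$. Summing over an $\mathcal N$-orthonormal basis gives

$$
\mathbb E\|F\|_*^2\le Ch^{-d}/n\le C/b .
$$

Let $\mathcal A\subset\mathcal M^n$ be the set of samples with at most $Cb$ nodes in each cell. On $\mathcal A$, the terms of $F(\psi)$ that involve node $i$ have total absolute value at most $C\Gamma(x_i)/n$. By (12), if two samples in $\mathcal A$ differ in $k$ coordinates, their values of $\|F\|_*$ differ by at most $Ckh^{-d/2}/n$.

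By Markov's inequality, $\mathcal A_0=\mathcal A\cap\{\|F\|_*\le Cb^{-1/2}\}$ has probability at least $1/2$. For a product measure, the probability of being at Hamming distance at least $k$ from such a set is at most $2e^{-k^2/n}$ [19, Proposition 2.1.1]. Taking $k=\sqrt{3n\log n}$ gives $\|F\|_*\le C\sqrt{\log n/b}$ with high probability. This proves the claim.

*Step 3: proof of (8).* Conditionally on $x_i$, the value $(L_Hf)_i$ is a sum of independent terms bounded by $C/(bh)$, with total variance at most $C/(bh^2)$. Bernstein's inequality and Lemma 1(a) give

$$
\max_i|(L_Hf)_i-\mathcal Lf(x_i)|\le C\eta/h
$$

with high probability. Changing $C\eta b$ short pairs at each node preserves this bound, so it also holds for $L_W$. Now write

$$
\mathcal E_W(f,g)-\langle\mathcal Lf,g\rangle
=\langle L_Wf-\mathcal Lf,\,g-\psi\rangle+\big[\mathcal E_W(f,\psi)-\mathcal E_H(f,\psi)\big]+F_1(\psi).
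$$

By (13), the first term is at most $C\eta\|g\|_W$ in absolute value. The second is bounded by $C\eta\,n^{-1}\sum_i\Gamma(x_i)\le C\eta\,\mathcal N(\psi)$. Step 2 bounds the third, and (8) follows from (13).

*Step 4: proof of (9).* Let $\{\chi_\nu\}$ be a partition of unity with $\chi_\nu$ supported within geodesic distance $2\kappa h$ of $z_\nu$ and $|\nabla\chi_\nu|\le C/h$. Put $\tilde g=\sum_\nu\psi_\nu\chi_\nu$. On $\Omega_\nu$ we have

$$
\tilde g-\psi_\nu=\sum_{\nu'\sim\nu}(\psi_{\nu'}-\psi_\nu)\chi_{\nu'} .
$$

Thus $\|\tilde g\|_{H^1}\le C\mathcal N(\psi)$ and $\|\tilde g-\psi\|_{L^2(\mu)}\le Ch\,\mathcal N(\psi)$. The cell counts also give $\|\psi\|\le C\|\psi\|_{L^2(\mu)}$. These bounds, (13) and the estimate for $F_2$ imply (9). ∎

### B.8 Proof of Lemma 8

Let $q'$ be the first index with $\lambda_{q'}>\lambda_q$. Take orthonormal eigenfunctions $f_1,\dots,f_J$, where $J\ge q'$ is fixed below, and apply Lemma 7 to each of them. We have $\|f_k\|_W\le C$. By Hoeffding's inequality, their sampled Gram matrix is $I+O(\eta)$ with high probability.

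Suppose that $g$ is orthogonal to the sampled $f_1,\dots,f_J$. By (9), the first $J$ eigenfunction coefficients of $\tilde g$ are at most $C_J(\eta+h)\|g\|_W$. The squares of the remaining coefficients sum to at most $C\|g\|_W^2/\lambda_{J+1}$, with $C$ independent of $J$. Since $h^2\le\eta$, (9) gives

$$
\|g\|^2\le\big(C/\lambda_{J+1}+C_J\eta\big)\|g\|_W^2 .
$$

Choose $J$ and then $\delta_0$ so that $\mathcal E_W(g,g)\ge(\lambda_{q'}+1)\|g\|^2$ for all such $g$.

Every vector can be written as $y=\sum_{k\le J}\xi_kf_k+g$, with $g$ as above. By (8),

$$
\|y\|^2=(1+O(\eta))\Big(\sum_k\xi_k^2+\|g\|^2\Big),\qquad 
\|y\|_W^2=(1+O(\eta))\Big(\sum_k(1+\lambda_k)\xi_k^2+\|g\|_W^2\Big).
$$

The min-max principle now gives $|\hat\lambda_k-\lambda_k|\le C\eta$ for all $k\le q'$.

Let $\mathcal I=\{k:\lambda_k=\lambda_q\}$. Expand $f=\sum_k\alpha_k\phi_k$ in orthonormal eigenvectors of $L_W$. For $k\notin\mathcal I$, the eigenvalue bounds give $|\hat\lambda_k-\lambda_q|\ge c(1+\hat\lambda_k)$. Apply (8) to

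$$
g=\sum_{k\notin\mathcal I}\operatorname{sign}(\hat\lambda_k-\lambda_q)\,\alpha_k\phi_k .
$$

Since $\|g\|_W=\|f-\Pi f\|_W$, we obtain

$$
c\|f-\Pi f\|_W^2\le\sum_{k\notin\mathcal I}|\hat\lambda_k-\lambda_q|\,\alpha_k^2\le C\eta\|f-\Pi f\|_W .
$$

Thus $\|f-\Pi f\|_W\le C\eta$, and the middle sum is $O(\eta^2)$. If $\lambda_q$ is simple, then $\alpha_q^2=1+O(\eta)$ and

$$
\mathcal E_W(f,f)-\lambda_q\|f\|^2=\alpha_q^2(\hat\lambda_q-\lambda_q)+O(\eta^2),
$$

which gives (10). ∎

### B.9 Proof of Lemma 9

For $r$ below a small constant $r_0$, spheres of radius $r$ have $\mu$-measure zero. The parity argument of Section B.1 gives

$$
\mu(B(x,r))=\omega p(x)r^d(1+O(r^2)),\qquad 
\frac{\int_{B(x,r)}(f(y)-f(x))^2\,d\mu(y)}{\mu(B(x,r))}=\frac{r^2|\nabla f(x)|^2}{d+2}+O(r^4). \tag{14}
$$

*Closeness to $H$.* Put $\eta=h+\sqrt{\log n/b}$. By (14) and the Chernoff bound, with high probability the distance from each $x_i$ to its $b$-th neighbor is $h(\rho(x_i)+O(\eta))$. Also $\rho(x_j)=\rho(x_i)+O(h)$ whenever $\ell_{ij}\le C$. Hence $P_{ij}\ne H_{ij}$ implies $\ell_{ij}=\rho(x_i)+O(\eta)$, and so $|t_{ij}|\le C\eta$. Since $H$ is symmetric, this proves the claim for both graphs.

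*The mean of $\mathcal S$.* Condition on $x_i=x$, and let $r$ be the distance to its $(b+1)$-th neighbor. The event $r>r_0$ has probability at most $e^{-cn}$ and contributes negligibly. Otherwise, given $r$, the $b$ nearest neighbors are distributed as independent samples from $\mu$ restricted to $B(x,r)$.

Up to this negligible event, $U=\mu(B(x,r))$ is the $(b+1)$-th order statistic of $n-1$ uniform variables. Its moments satisfy $\mathbb EU^\alpha=(b/n)^\alpha(1+O(1/b))$ for fixed $\alpha>0$. By (14),

$$
\mathbb E\Big[\sum_jP_{ij}(f_i-f_j)^2\,\Big|\,x_i=x\Big]=\frac{bh^2}{d+2}\Big(\rho(x)^2|\nabla f(x)|^2+O(h^2+1/b)\Big).
$$

Since $\int\rho^2|\nabla f|^2d\mu=\lambda_q$, the formula for $\mathbb E\,\mathcal S$ follows.

*The mean of $\mathcal T$.* The gradient of $f$ cannot vanish on a nonempty open set. Otherwise $\lambda_qf=\mathcal Lf=0$ there. By unique continuation [20], an eigenfunction of a smooth second-order elliptic operator on a connected manifold that vanishes on an open set is identically zero.

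Since $p$ is not constant, there is therefore an open set of points $x$, each with a set of unit directions $\theta$ of measure at least $c$, such that

$$
\nabla p(x)\cdot\theta\ge c,\qquad|\nabla f(x)\cdot\theta|\ge c .
$$

Let $\varepsilon=c_0(h+b^{-1/2})$ for a small constant $c_0$. For such $x$, consider the points $y$ in these directions whose distance $r=|x-y|$ satisfies

$$
1-\varepsilon\le p(x)(r/h)^d\le1-\varepsilon/2 .
$$

They have $\mu$-measure at least $c\varepsilon h^d$. They satisfy $(f(x)-f(y))^2\ge ch^2$ and $p(y)\ge(1+ch)p(x)$. For small $c_0$, and then small $\delta_0$, (14) gives

$$
n\mu(B(x,r))\le b,\qquad n\mu(B(y,r))\ge b-\sqrt b .
$$

Condition on $x_1=x$ and $x_2=y$. Let $N_0,N_1,N_2$ count the other samples lying in both balls, only in $B(x,r)$, and only in $B(y,r)$, respectively. These are multinomial counts with means of order $b$. As $b\to\infty$ and $b/n\to0$, their standardized versions converge to independent Gaussians. Hence, for small $\delta_0$, the event

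$$
|N_0-\mathbb EN_0|\le\sqrt b,\qquad N_1\le\mathbb EN_1-3\sqrt b,\qquad N_2\ge\mathbb EN_2+3\sqrt b
$$

has probability at least $c$, uniformly in $x$ and $y$. On this event $N_0+N_1\le b-1$ and $N_0+N_2\ge b$, so $P_{12}=1$ and $P_{21}=0$. Integrating over $x$ and $y$ yields

$$
\mathbb E\,\mathcal T\ \ge\ c\,\frac{n}{bh^2}\cdot\varepsilon h^d\cdot h^2\ \ge\ c\,(h+b^{-1/2}).\qquad∎
$$
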